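# Decentralized Information Flow to a Silent Sink in Navigable Small-World Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a navigable small-world network, one path between two nodes can be found with local information. Costa and Barros bounded the max-flow min-cut capacity of these networks and asked whether their structure can be exploited to attain it in a distributed way. We determine how far this is possible for a source and a distant sink that does not transmit. The network is a ring or torus with $N$ nodes, fixed lattice degree and $q$ power-law shortcuts per node, where $q\to\infty$ and $\ln q=o(\sqrt{\ln N})$. At the navigable exponent, suppose that a protocol may contact $N^{\alpha+o(1)}$ nodes and receives $\beta\log_2N$ bits of information about the sink per unit of capacity. The largest fraction of the capacity it can attain, with or without network coding, is $\min\{1,\alpha+\sqrt{2\beta}\}$. If only the position of the sink is known, no choice of exponent makes the cost polylogarithmic: under the best one, a fraction $\rho\in(0,1)$ costs $\exp\big((1+o(1))\sqrt{\ln N\,\ln\frac1{1-\rho}}\big)$ nodes. We also find the exact optimal rate at the navigable exponent when $q$ is constant and only the position of the sink is known.

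## I. Introduction

### A. Navigability and Capacity

Kleinberg [1] considered a $D$-dimensional lattice in which each node adds $q$ shortcuts, choosing an endpoint at distance $d$ with probability proportional to $d^{-r}$. For $r=D$, a message that carries only the position of its destination can be delivered in polylogarithmically many steps. Such a network is called *navigable*.

Shortcuts also enlarge cuts. Costa and Barros [2] gave bounds on the minimum cut of Kleinberg's grid and of a navigable ring. They suggested that navigability should help distributed schemes to reach this capacity, and left the design of such schemes open.

A flow at capacity must use almost every link into the sink. In a navigable network these links start at all distance scales, and the position of the sink does not reveal where. We prove that the cost of locating them limits the rate, and we give routing protocols that meet the limit.

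### B. Related Work

For one source and one sink, routing attains the minimum cut [3] and network coding cannot exceed it [4]. Random linear network coding [5] attains it without knowledge of the topology, but puts no limit on the number of participating nodes. The bounds of [2], and the later source-terminal bounds of [6] for uniform shortcuts and rewiring, concern the value of the cut rather than the cost of finding a flow.

Work on decentralized search has concentrated on a single path. With a constant number of shortcuts, greedy routing at the navigable exponent takes $\Theta(\log^2N)$ steps [1], [7], [8]. Looking ahead to the contacts of neighbors is analyzed in [9]. The gap between the existence of a path and the number of local probes needed to find it is studied for percolated graphs in [10].

The closest lower bound that we know of is due to Chen, Li, Sun and Zhang [11]. They show that routing a *complex contagion*, in which every new node needs two active in-neighbors, takes $\Omega(N^{1/4})$ steps in the directed two-dimensional navigable model. Information flow imposes no such condition on relays, and we will see that disjoint paths between known endpoints are cheap. We are not aware of an earlier bound that relates rate to search cost in these networks.

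Some ingredients are borrowed. Routing through a sequence of distance scales, and the argument that steep exponents lack long links, come from [1]. Trading description length against the size of a list to be searched is familiar from task encoding [12]. The union bound over advice strings and the use of Poisson trials are standard.

### C. Our Contributions

The results below concern a distant, silent sink, a fixed lattice degree $k$, and $\ln q=o(\sqrt{\ln N})$. They hold with high probability. Except in the second item, $q\to\infty$, as slowly as we like.

- *The Rate at the Navigable Exponent:* With $N^{\alpha+o(1)}$ active nodes and an address of $2\beta q\log_2N$ bits for the sink, the optimal fraction of the capacity is $\min\{1,\alpha+\sqrt{2\beta}\}$ (Theorem 1). With the position alone, attaining capacity requires $N^{1-o(1)}$ nodes.

- *A Constant Number of Shortcuts:* For fixed $q$, the navigable exponent and no address, we find the optimal rate exactly. With $N^{o(1)}$ active nodes it is at most $k$, although the capacity is at least $k+q$ (Theorem 2).

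- *A Lower Bound for Every Exponent:* With no address and $\exp(a\sqrt{\ln N})$ active nodes, the best fraction over all exponents $r=r(N)$ is $1-e^{-a^2}$. It is attained slightly above the navigable exponent (Theorem 3).

- *The Shortest Useful Address:* When $q$ and the number of active nodes are polylogarithmic, every exponent needs $\Omega(\log N/\log\log N)$ address bits per unit of capacity to reach a positive fraction. For a suitable exponent this order suffices for a fraction $1-o(1)$ (Theorem 4).

Section II defines the model. Section III proves general upper and lower bounds on the rate, and Section IV derives the four theorems. Section V discusses the assumptions. The construction of disjoint paths is in the appendix.

## II. Networks and Protocols

Fix integers $D,h\ge1$. The nodes are the $N=n^D$ points of $\mathbb Z_n^D$, and $d(u,v)$ is the $\ell_1$ distance with wrap-around. *Lattice edges* join distinct nodes at distance at most $h$, and $k$ is the lattice degree. Lattice edges of length one are *unit edges*.

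**Definition 1 (Small-World Torus).** Every node $u$ makes $q\ge1$ trials $X_{u,1},\dots,X_{u,q}$. All trials are independent, and those of $u$ have law
$$\mu_u(v)=d(u,v)^{-r}/Z\qquad\text{for } d(u,v)>h,$$
where $r\ge0$ and $Z$ is the normalizing constant. The network $G$ consists of the lattice edges and the undirected *shortcuts* $\{u,X_{u,i}\}$. Repeated edges are merged, and each edge has unit capacity. We write $\Gamma_u$ for the set of nodes joined to $u$ by a shortcut.

For $D=1$ this is the ring of [2]. For $D=2$ it is the Kleinberg network of [2] with wrap-around, which removes the corners.

The parameters $q$ and $r$ may depend on $n$. Throughout the paper,
$$\Lambda=q\ln N,\qquad \ln\Lambda=o(\sqrt{\ln N}). \tag{1}$$
The source $s$ and the sink $t$ are fixed before the network is drawn and satisfy $d(s,t)\ge n/\ln n$, as almost all pairs do. The *capacity* $C$ is the minimum $s$–$t$ cut of $G$.

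The next definition extends the decentralized algorithms of [1], [2] from paths to flows.

**Definition 2 (Decentralized Protocol).** A *$(T,B)$-protocol* knows the parameters of the model and the positions of $s$ and $t$. It also receives an *address*, a string of at most $B$ bits computed from the neighbor list of $t$. Initially only $s$ is *active*. At each step the protocol sees the neighbor lists of all active nodes and activates one of their neighbors other than $t$. It may use randomness, and it stops with an active set $A$ of at most $T$ nodes. Its *rate* $R$ is the minimum $s$–$t$ cut of the subgraph induced by $A\cup\{t\}$.

By [3], [4], $R$ is the best rate of any routing or coding scheme confined to these nodes. The cuts around the terminals give
$$R\le C\le k+\min\{|\Gamma_s|,|\Gamma_t|\},\qquad R\le k+|A\cap\Gamma_t|. \tag{2}$$

We write *w.h.p.* for "with probability tending to one as $n\to\infty$", and $x^+=\max\{x,0\}$. Implied constants may depend on $D$ and $h$, and $n$ is always taken sufficiently large.

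## III. Bounds on the Rate of Decentralized Protocols

### A. Preliminaries

The *scale* of a shortcut of length $d$ is $D\ln d$. Let $F_r(y)$ be the probability that a trial has scale at most $y$, and put $Y(v)=D\ln d(v,t)$.

**Lemma 1.**

(a) There is a constant $c_0$ such that $\mu_u(v)\le c_0\,d(u,v)^{-D}$ for all $r\ge0$. Moreover, $F_r(y)$ is nondecreasing in $r$.

(b) If $y/\ln N\to x\ge0$, then $F_D(y)\to\min\{x,1\}$.

(c) Let $r=D(1+\epsilon)$ with $\epsilon\to0$ and $\epsilon\ln N\to\infty$. If $\epsilon y\to x\ge 0$, then $F_r(y)\to1-e^{-x}$.

*Proof.* There are $\Omega(d(u,v)^D)$ nodes $w$ with $h<d(u,w)\le d(u,v)$, and each is at least as likely as $v$. Raising $r$ multiplies the weights by a decreasing function of the length. This proves (a).

The number of nodes at distance $j$ is $O(j^{D-1})$. For $1\ll j<n/2$ it is asymptotic to $\gamma j^{D-1}$, where $\gamma>0$ depends on $D$. For $r\geq D$, the lengths of at least $n/2$ have total weight $O(1)$. Comparing sums with integrals, in (b) we get $Z\sim\gamma\ln n$, and the scales up to $y$ have weight $(\gamma\min\{x,1\}+o(1))\ln n$. In (c) we get $Z\sim\gamma/(D\epsilon)$, and those scales have weight $(\gamma(1-e^{-x})+o(1))/(D\epsilon)$. ∎

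We will use the following Chernoff bound [13, Theorem 4.4]: a sum $U$ of independent indicators satisfies $\mathbb P(U\ge x)\le2^{-x}$ for $x\ge6\,\mathbb EU$. In particular,
$$\mathbb EU\le2q\quad\Longrightarrow\quad\mathbb P(U\ge2\Lambda)=o(1/N). \tag{3}$$

Call $r$ *moderate* if $(r-D)^+\ln\Lambda\to0$. This includes every $r\le D$. For moderate $r$, put $\delta=|r-D|$ and
$$\ell=\begin{cases}\Lambda^{12},&r\ge D,\\ \Lambda^{12}n^{\delta/(D+\delta)},&r<D.\end{cases}$$
In both cases $\ell\le\Lambda^{12}\sqrt n$.

Place $t$ at the origin. Choose $J$ with $\ell\le n2^{-J}<2\ell$, and let $\lambda_j=n2^{j-J}$ for $0\le j\le J$. Cutting each coordinate range $[0,n)$ into the intervals $[i\lambda_j,(i+1)\lambda_j)$ partitions the nodes into *cells of level $j$*. These partitions are nested. A level-$j$ cell has $\Theta(\lambda_j^D)$ nodes and diameter less than $D\lambda_j$.

Cells of level $0$ are *basic*. A basic cell is *near* if it has a node within distance $\Lambda\ell$ of $s$ or $t$, and *far* otherwise.

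A trial is *terminal* if it is made by $s$ or $t$, or lands on $s$ or $t$. The expected number of terminal trials is at most $4q$, so w.h.p. there are at most $\Lambda/2$. A terminal trial is *good* if one of its ends lies in a far cell that contains no end of any other terminal trial. Let $W$ be the number of terminal trials that are not good.

**Lemma 2.** If $r$ is moderate, then $\mathbb EW=o(q)$. If also $q\to\infty$, then w.h.p. $|\Gamma_s|$ and $|\Gamma_t|$ are $(2+o(1))q$, and for each deterministic $y=y(n)$, w.h.p.
$$|\{v\in\Gamma_t:Y(v)\le y\}|=2q\,(F_r(y)+o(1)). \tag{4}$$

*Proof.* We first show that $F_r(y_0)\to0$ for $y_0=D\ln(2\Lambda\ell)$.

- If $r\ge D$, then $y_0=O(\ln\Lambda)$. Apply Lemma 1(a),(c) with $\epsilon=\max\{\delta/D,1/\sqrt{\ln N}\}$.
- If $r<D$ and $\delta\le1/\sqrt{\ln n}$, then $y_0=o(\ln N)$. Apply Lemma 1(a),(b).
- Otherwise, use $2\Lambda\ell\le n^{2/3}$. The lengths up to $n^{2/3}$ have weight $O(n^{2\delta/3}\ln n)$, while $Z=\Omega(n^\delta)$. The ratio tends to zero.

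Near cells lie within distance $2\Lambda\ell$ of $s$ or $t$. By Lemma 1(a), a trial of one terminal lands this close to the other with probability $O((\Lambda\ell/d(s,t))^D)=o(1)$. Hence the near cells have mass $o(1)$ under both $\mu_s$ and $\mu_t$. Since $\mu_u(v)=\mu_v(u)$, the expected number of terminal trials with no end in a far cell is $o(q)$.

The number of terminal trials with an end in a given far cell $Q$ is a sum of independent indicators. By Lemma 1(a), its mean is
$$m_Q=2q(\mu_s(Q)+\mu_t(Q))=O(q/\Lambda)=o(1).$$
The expected number of ordered pairs of terminal trials that share a far cell is therefore at most $\sum_Qm_Q^2\le4q\max_Qm_Q=o(q)$. Thus $\mathbb EW=o(q)$.

Finally, the number of trials with an end at $t$ and scale at most $y$ has mean $2qF_r(y)$ and variance at most $2q$. It differs from the left side of (4) by at most $W$. The same argument applies to $s$. ∎

### B. Upper Bounds on the Rate

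The first bound says that a link into the sink from distance $d$ costs about $\log_2(d^D/T)$ bits of address whenever this number is positive.

**Lemma 3.** For every $r\ge0$ and every $(T,B)$-protocol, w.h.p.
$$\sum_{v\in A\cap\Gamma_t}\big(Y(v)-\ln(3\Lambda T)\big)^+\le B\ln2+O(q+\ln\ln N). \tag{5}$$
This remains true if the address is an arbitrary function of the whole network.

*Proof.* Fix the random choices of the protocol. Since each node makes exactly $q$ trials, its other links carry information about whether it chose $t$. We begin by removing this dependence.

For each trial of a node $v\ne t$, let $X'_{v,i}=X_{v,i}$ if $X_{v,i}\ne t$. Otherwise let $X'_{v,i}$ be a fresh sample from $\mu_v$ conditioned to avoid $t$. The family $X'$ is independent of the indicators $\mathbf 1\{X_{v,i}=t\}$ and of the trials of $t$.

The largest value of $\mu_v$ is taken at two or more nodes, so $\mu_v(t)\le1/2$. Each node therefore receives at most $2q$ of the $X'$-trials in expectation. By (3), w.h.p. no node receives more than $2\Lambda$. Condition on such a family $X'$.

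The *record* of a node $v\ne t$ states which trials of $v$ landed on $t$ and whether $t$ chose $v$. Suppose for now that $t$ makes a Poisson number of trials with mean $q$. The records are then independent, and
$$\mathbb P(v\in\Gamma_t)\le2q\mu_t(v)\le2c_0q\,e^{-Y(v)}.$$

The neighbor list of a node $w\ne t$ is determined by $X'$, the record of $w$, and the records of the nodes with an $X'$-trial landing on $w$. For a fixed address string $\sigma$, we can thus simulate the protocol by reading at most $H=3\Lambda T$ records, one at a time. These include the records of all active nodes.

Let $\Pi_\sigma$ be the product of $\max\{1,e^{Y(v)}/H\}$ over the nodes $v\in\Gamma_t$ whose records are read. Given the past, the factor contributed by a new record has expectation at most $1+2c_0q/H$. Hence $\mathbb E\,\Pi_\sigma\le e^{2c_0q}$.

There are fewer than $2^{B+1}$ strings. By Markov's inequality and a union bound,
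$$\max_\sigma\Pi_\sigma\le2^{B+1}e^{(2c_0+1)q}\ln N$$
except with probability at most $e^{-q}/\ln N$.

The true model is recovered by conditioning on $t$ making exactly $q$ trials. This event has probability $e^{-q}q^q/q!\ge e^{-q}$, so the exceptional probability becomes at most $1/\ln N$. Taking logarithms for the actual address gives (5). ∎

Raising $r$ brings the neighbors of the sink closer to it. The second bound limits how far $r$ can be raised.

**Lemma 4.** Let $T=N^{o(1)}$, fix $\eta>0$, and put
$$\epsilon=(1+\eta)\frac{\ln(T\Lambda^3)}{\ln N}.$$
If $r\ge D(1+\epsilon)$, then for any $B$, every $(T,B)$-protocol has $R=0$ w.h.p.

*Proof.* Call a trial *long* if its length is at least $\ell^*=n/(T\ln n)=n^{1-o(1)}$. A path from $s$ to $t$ within $A\cup\{t\}$ has at most $T$ edges, so it contains a long shortcut with an active end.

Let $\theta$ be the probability that a trial is long. By Lemma 1(a) we may bound $\theta$ at $r=D(1+\epsilon)$, where $Z=\Omega(1)$. This gives
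$$\theta=O\big((\ell^*)^{-D\epsilon}\ln N\big)=O\Big(\frac{\ln N}{T\Lambda^3}\Big).$$

Form $G'$ by resampling every long trial, conditioned on not being long. The trials of $G'$ are independent of the identities and original endpoints of the long trials. By translation invariance and (3), w.h.p. each node is an end of at most $3\Lambda$ trials of $G'$.

Run the protocol on $G'$, with the address computed in $G'$, and let $A'$ be its active set. Given such a $G'$, the probability that some long trial has an end in $A'\cup\{t\}$, before or after resampling, is at most
$$(T+1)(3\Lambda+q)\theta=o(1).$$
If there is no such trial, the nodes of $A'\cup\{t\}$ have the same lists in $G$ and $G'$. The two addresses and the two runs then coincide, and no active node has a long shortcut. ∎

### C. Achievable Rates

The next lemma, proved in the appendix, extends navigability from one path to many disjoint paths.

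**Lemma 5.** Let $r$ be moderate. Condition on the terminal trials, and suppose that there are at most $\Lambda$ of them. Let $\mathcal B$ be a family of at most $\Lambda$ basic cells. Let $u_1,\dots,u_m,v_1,\dots,v_m$, with $m\le\Lambda$, lie in distinct basic cells that contain neither $s$ nor $t$.

Suppose that a protocol knows $\mathcal B$ and these nodes, and has activated the $u_i$. With probability at least $1-1/N$, it can activate node-disjoint paths $P_i$ from $u_i$ to $v_i$, using $n^\delta\Lambda^{O(1)}$ activations. The paths avoid $s$ and $t$ and use only unit edges and shortcuts. The path $P_i$ meets no cell of $\mathcal B$, except possibly the cells of $u_i$ and $v_i$.

**Lemma 6.** Let $r$ be moderate, and let $S\subseteq\Gamma_t$ be determined by the terminal trials. A protocol that is told $S$ can, with $n^\delta\Lambda^{O(1)}$ activations, achieve w.h.p.
$$R\ge k+\min\{|\Gamma_s|,|S|\}-W. \tag{6}$$

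*Proof.* We first treat the lattice edges at the terminals. Put $L=\lceil2D\ell\rceil$. For each of the $k$ vectors $g$ with $0<\|g\|_1\le h$, consider the *ray* $s,s+g,\dots,s+Lg$ and the corresponding ray from $t$. These $2k$ rays are edge-disjoint and lie in near cells. Call a ray a *unit ray* if $\|g\|_1=1$.

The tip of each ray is at distance at least $L$ from $s$, from $t$, from the other tips and from every other unit ray. The tips therefore lie in distinct basic cells, and the cell of a tip meets no other unit ray. Let $\mathcal B$ consist of the $O(1)$ basic cells that meet a unit ray.

Next, list one node of $S$ from each far cell that meets $S$. In a second list, put one node of $\Gamma_s$ from each far cell that meets $\Gamma_s$ but not $S$. These lists have at least $|S|-W$ and $|\Gamma_s|-W$ entries, respectively. Shorten the longer list to the length of the shorter.

Let the $u_i$ be the listed nodes of $\Gamma_s$ and the tips of the rays from $s$. Let the $v_i$ be the listed nodes of $S$ and the tips of the rays from $t$. The number $m$ of pairs is at least the right side of (6), and w.h.p. it is at most $\Lambda$.

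Activate the rays from $s$ and the remaining $u_i$, and apply Lemma 5. Then activate the rays from $t$, starting at their tips and stopping before $t$. Extending each $P_i$ at both ends by its ray or shortcut gives a walk from $s$ to $t$.

Different walks share no edge. Indeed, the $P_i$ are disjoint and avoid the terminals. They use no lattice edge of length greater than one, and they meet no unit ray of another walk. Hence $R\ge m$. ∎

Taking $S=\Gamma_t$, and using (2) and Lemma 2, we obtain the capacity.

**Corollary 1.** Let $r$ be moderate. If $q\to\infty$, then $C=(2+o(1))q$ w.h.p. If $q$ is constant, then w.h.p. $C=k+\min\{|\Gamma_s|,|\Gamma_t|\}\ge k+q$.

We can now show that the price in Lemma 3 is the correct one.

**Lemma 7.** There is a constant $\kappa=\kappa(D)$ with the following property. Let $r\ge D$ be moderate, let $M\ge1$ and $y$ be deterministic, and put $S=\{v\in\Gamma_t:Y(v)\le y\}$. Suppose that w.h.p.
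$$\sum_{v\in S}\big(Y(v)-\ln M\big)^+\le B\ln2. \tag{7}$$
If $T\ge\max\{M,n^\delta\}\Lambda^\kappa$, then some $(T,B)$-protocol satisfies (6) w.h.p.

*Proof.* If $n<\Lambda\ell M^{1/D}$, then $N\le M\Lambda^{13D}$. The protocol activates every node but $t$, and Lemma 6 gives (6).

Otherwise, let $j$ be the lowest level with $\lambda_j\ge\Lambda\ell M^{1/D}$. Then $\lambda_j^D=O(M\Lambda^{13D})$. The protocol will scan the $O(1)$ level-$j$ cells that come within distance $\lambda_j$ of $t$. It will also scan the level-$j$ cell of each $v\in S$ with $d(v,t)>\lambda_j$.

To name the cell of such a node, the address gives $i=\lceil\log_2d(v,t)\rceil$ in a field of fixed length. It then gives the index of the cell among the $O((2^i/\lambda_j)^D)$ cells that come within distance $2^i$ of $t$. This takes at most
$$\log_2\log_2n+D\log_2\frac{d(v,t)}{\lambda_j}+O(1)\le\frac{Y(v)-\ln M}{\ln2}$$
bits, because $\lambda_j^D\ge M\Lambda^{13D}$. The concatenation of these words can be decoded, and by (7) it has at most $B$ bits w.h.p. If it is longer, the empty address is used.

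W.h.p. there are $O(\Lambda)$ cells to scan. Let $u$ be the tip of a unit ray from $s$, and activate that ray. Each cell to be scanned contains at least $\Lambda/2$ basic cells, so it has a node $z$ outside the basic cells of $s$, $t$ and $u$. Reach $z$ from $u$ by Lemma 5 with $m=1$. The total failure probability of these applications is $O(\Lambda/N)$.

From $z$, activate all nodes of its level-$j$ cell other than $t$. This is possible because $t$, being the origin, is a corner of its cell, and removing a corner leaves a cell connected.

The neighbor lists now reveal $S$, and Lemma 6 applies. In all, $(M+n^\delta)\Lambda^{O(1)}$ nodes are activated. The protocol stops if a step fails or its budget is exhausted. ∎

## IV. Optimal Rates for Small-World Networks

In this section $\kappa$ is the constant of Lemma 7, and the assumptions of Section II remain in force.

### A. The Rate at the Navigable Exponent

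**Theorem 1.** Let $r=D$, $q\to\infty$ and $T\ge\Lambda^\kappa$. Suppose that
$$\frac{\ln T}{\ln N}\to\alpha\in[0,1],\qquad\frac{B}{2q\log_2N}\to\beta\in[0,\infty).$$
Then every $(T,B)$-protocol satisfies w.h.p.
$$\frac RC\le\min\{1,\alpha+\sqrt{2\beta}\}+o(1),$$
and some $(T,B)$-protocol attains this fraction, up to $o(1)$, w.h.p.

*Proof.* By Corollary 1, $C=(2+o(1))q$. Put $\xi(v)=Y(v)/\ln N$, which is at most $1+o(1)$. By Lemma 1(b) and (4), for each continuous function $f$,
$$\frac1{2q}\sum_{v\in\Gamma_t}f(\xi(v))\to\int_0^1f(x)\,dx\quad\text{in probability}. \tag{8}$$

For the upper bound, Lemma 3 gives w.h.p.
$$\sum_{v\in A\cap\Gamma_t}(\xi(v)-\alpha)^+\le2q(\beta+o(1)).$$
Fix $z>0$ and let $f(x)=\min\{1,(\alpha+z-x)^+/z\}$. Then $1\le(x-\alpha)^+/z+f(x)$ for all $x$, and $\int_0^1f\le\alpha+z/2$. Summing over $A\cap\Gamma_t$ and using (8), we get
$$\frac{|A\cap\Gamma_t|}{2q}\le\frac\beta z+\alpha+\frac z2+o(1).$$
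The infimum over $z$ is $\alpha+\sqrt{2\beta}$, and the bound follows from (2).

For achievability, fix $x$ with $0<x<\min\{1,\alpha+\sqrt{2\beta}\}$. If there is no such $x$, there is nothing to prove. Apply Lemma 7 with $M=T/\Lambda^\kappa$ and $y=x\ln N$.

If $x<\alpha$, the sum in (7) is zero. Otherwise, by (8), it equals
$$2q\ln N\Big(\frac{(x-\alpha)^2}2+o(1)\Big),$$
which is at most $B\ln2$ w.h.p. Thus (6) and Lemma 2 give $R\ge2q(x-o(1))$. Finally, let $x$ tend slowly to its upper limit. ∎

For example, if $q$ is polylogarithmic, a polylogarithmic number of nodes can asymptotically attain capacity exactly when $\beta\ge1/2$. The address then needs about $q\log_2N$ bits, half of what it takes to write out the positions of all neighbors of $t$.

### B. The Rate with a Constant Number of Shortcuts

**Theorem 2.** Let $r=D$, let $q$ be constant, and let $B=o(\ln N)$. Suppose that $T\ge\Lambda^\kappa$ and $\ln T/\ln N\to\alpha\in[0,1]$. Put
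$$m_\alpha=|\{v\in\Gamma_t:d(v,t)\le n^\alpha\}|.$$
Every $(T,B)$-protocol satisfies w.h.p.
$$R\le k+\min\{|\Gamma_s|,m_\alpha\},$$
and some $(T,0)$-protocol attains equality w.h.p. The variable $m_\alpha$ converges in distribution to the sum of independent $\mathrm{Binomial}(q,\alpha)$ and $\mathrm{Poisson}(\alpha q)$ variables.

*Proof.* By Lemma 2, $W=0$ w.h.p. By Lemma 1(b), any deterministic window of scales of the form $(\alpha\pm o(1))\ln N$ contains $o(1)$ trials with an end at $t$ in expectation. It therefore contains none w.h.p.

By Lemma 3, w.h.p. every $v\in A\cap\Gamma_t$ has $Y(v)\le(\alpha+o(1))\ln N$. Hence $|A\cap\Gamma_t|\le m_\alpha$ w.h.p., and (2) gives the upper bound.

For equality, apply Lemma 7 with $M=T/\Lambda^\kappa$, $y=\ln M$ and $B=0$. Here $|S|=m_\alpha$ w.h.p.

Each of the $q$ trials of $t$ has length at most $n^\alpha$ with probability tending to $\alpha$. The trials landing on $t$ from within this distance are counted by independent indicators, with individual means $O(1/\ln n)$ and total mean tending to $\alpha q$. This gives the limit law. ∎

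For $\alpha=0$ the optimal rate is $k$ w.h.p., so none of the capacity added by the shortcuts is available. For every $\alpha<1$, the rate is at most $k$ with probability at least $(1-\alpha)^qe^{-\alpha q}-o(1)$, whereas $C\ge k+q$ w.h.p.

### C. Bounds for Arbitrary Exponents

We now allow the designer of the network to choose $r$ as a function of $N$.

**Theorem 3.** Let $q\to\infty$, $B=o(q\sqrt{\ln N})$ and $\ln T/\sqrt{\ln N}\to a\in(0,\infty)$. For every choice of $r=r(n)\ge0$, every $(T,B)$-protocol satisfies w.h.p.
$$\frac RC\le1-e^{-a^2}+o(1).$$
For a suitable $r=D\big(1+(a+o(1))/\sqrt{\ln N}\big)$, some $(T,0)$-protocol attains this fraction, up to $o(1)$, w.h.p.

*Proof.* Fix $\eta>0$ and take $\epsilon$ from Lemma 4. By (1),
$$\epsilon=\frac{(1+\eta)a+o(1)}{\sqrt{\ln N}}.$$
Along the values of $n$ with $r\ge D(1+\epsilon)$, we have $R=0$ w.h.p. Along the other values $r$ is moderate, so $C=(2+o(1))q$ w.h.p.

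In the latter case, put $y=(1+\eta)a\sqrt{\ln N}$. A node of $A\cap\Gamma_t$ with $Y(v)>y$ contributes at least $(\eta a-o(1))\sqrt{\ln N}$ to the left side of (5). The right side is $o(q\sqrt{\ln N})$, so there are $o(q)$ such nodes.

By (4) and Lemma 1(a),(c), the number of remaining nodes of $A\cap\Gamma_t$ is at most
$$2q\big(F_{D(1+\epsilon)}(y)+o(1)\big)=2q\big(1-e^{-(1+\eta)^2a^2}+o(1)\big).$$
Using (2) and letting $\eta\to0$ proves the upper bound.

For achievability, take $M=T/\Lambda^\kappa$, $y=\ln M$ and $r=D(1+\ln M/\ln N)$. Then $r$ is moderate, $n^\delta=M$, and the sum in (7) is zero. Lemma 1(c) gives $F_r(y)\to1-e^{-a^2}$. The claim follows from Lemmas 2 and 7 and Corollary 1. ∎

Solving $\rho=1-e^{-a^2}$ for a fixed $\rho\in(0,1)$ shows that, with no address and the best exponent, the number of nodes needed for a fraction $\rho$ is
$$\exp\Big((1+o(1))\sqrt{\ln N\,\ln\tfrac1{1-\rho}}\Big).$$
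At the navigable exponent, the same fraction requires $N^{\rho+o(1)}$ nodes.

**Theorem 4.** Let $q\to\infty$ and $T=\Lambda^{O(1)}$, and fix $\rho\in(0,1]$. For every $r=r(n)\ge0$, a $(T,B)$-protocol with $R\ge\rho C$ w.h.p. must have
$$B=\Omega\Big(\frac{q\ln N}{\ln\Lambda}\Big),$$
where the constant depends also on $\rho$ and on the exponent in the bound for $T$. Conversely, for $r=D(1+\ln\Lambda/\ln N)$, some protocol with $T=\lceil\Lambda^{\kappa+1}\rceil$ and $B=O(q\ln N/\ln\Lambda)$ has $R=(1-o(1))C$ w.h.p.

*Proof.* Take $\epsilon$ from Lemma 4 with $\eta=1$, so that $\epsilon=\Theta(\ln\Lambda/\ln N)$. Since $R>0$ w.h.p., we have $r<D(1+\epsilon)$ for all large $n$. In particular, $r$ is moderate.

Choose $x$ with $1-e^{-x}=\rho/2$. By (2), (4), Lemma 1 and Corollary 1, w.h.p. at least $(\rho-o(1))q$ nodes of $A\cap\Gamma_t$ have $Y(v)>x/\epsilon$. By (1), both $\ln(3\Lambda T)$ and $\ln\ln N$ are $o(1/\epsilon)$. Hence (5) gives $B\ln2\ge(\rho-o(1))qx/\epsilon$.

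For the converse, put $\epsilon=\ln\Lambda/\ln N$, so that $n^\delta=\Lambda$. Fix $x>0$ and apply Lemma 7 with $M=1$ and $y=x/\epsilon$. By Lemma 1(c) and (4), the sum in (7) is w.h.p.
$$\frac{2q}\epsilon\Big(\int_0^xze^{-z}\,dz+o(1)\Big)\le\frac{3q}\epsilon.$$
Thus $B=\lceil3q/(\epsilon\ln2)\rceil$ yields a fraction at least $1-e^{-x}-o(1)$. Let $x\to\infty$ slowly. ∎

## V. Concluding Remarks

For a silent sink, the navigability result of [2] cannot be extended from one message to a flow at capacity. If only the position of the sink is known and $q\to\infty$ subject to (1), protocols with polylogarithmically many nodes obtain a vanishing fraction of the capacity under every exponent. Routing meets all of our upper bounds, so network coding does not improve these tradeoffs.

The silence of the sink is essential in the undirected model. If $t$ can send its neighbor list back to $s$, or if lookahead exposes that list, then Lemma 6 asymptotically attains capacity at $r=D$ with $\Lambda^{O(1)}$ nodes. Theorem 1 measures how much of this information must be supplied in advance. Its upper bound rests on Lemma 3, so it holds even when the address is written by an observer of the whole network.

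We have not treated growing lattice degrees, shortcut laws other than power laws, or multicast. The last case seems the most interesting, since many sinks could share the cost of one search.

## Appendix: Proof of Lemma 5

The idea is to give each path its own chain of cells, whose sizes first double and then halve. The paths are then disjoint by construction.

*Choice of cells.* Put $K=\lceil4\Lambda^2\rceil$, and let $J'$ be the largest level with $n/\lambda_{J'}\ge K$. This level exists because $\ell\le\Lambda^{12}\sqrt n$, and it satisfies $\lambda_{J'}>n/(2K)$.

Reserve the cells of $\mathcal B$ and the basic cells of $s$ and $t$. For each of the $2m$ endpoints $w$, reserve its basic cell $Q_{w,0}$.

For $j=1,\dots,J'$ in this order, process the endpoints one at a time. For an endpoint $w$, consider $K$ consecutive level-$j$ cells along the first axis, starting with the one that contains $w$. Every cell reserved so far has level at most $j$, so it lies inside a single level-$j$ cell. The number of reserved cells is at most
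$$\Lambda+2+2\Lambda(J+1)<K.$$
One of the $K$ candidates is therefore disjoint from all of them. Reserve it as $Q_{w,j}$.

The chain of the $i$th path is
$$Q_{u_i,0},\ Q_{u_i,1},\ \dots,\ Q_{u_i,J'},\ Q_{v_i,J'},\ \dots,\ Q_{v_i,1},\ Q_{v_i,0}.$$
All cells in all chains are pairwise disjoint and avoid $s$ and $t$. Only the first and last cells of a chain can meet a cell of $\mathcal B$.

*Probability of a jump.* All nodes of $Q_{w,j}$ are within distance $(K+D)\lambda_j$ of $w$, and the torus has diameter $O(K\lambda_{J'})$. Hence, if $Q$ has level $j$ and $Q'$ follows it in a chain, all distances between $Q$ and $Q'$ are $O(K\lambda_j)$. Also, $|Q'|=\Omega(\lambda_j^D)$, and at most $k$ nodes of $Q'$ are within distance $h$ of a given $x\in Q$.

We have $r\le3D/2$ and $Z=O(n^{(D-r)^+}\ln N)$. Thus, for some constant $c>0$ and every $x\in Q$,
$$\mu_x(Q')\ge\pi_j:=c\,\lambda_j^{D-r}\,n^{-(D-r)^+}\Lambda^{-3D-1}.$$
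In particular, $1/\pi_j=O(n^\delta\Lambda^{3D+1})$.

The definition of $\ell$ gives $\lambda_j^{2D-r}n^{-(D-r)^+}\ge\Lambda^{6D}$, both for $r\ge D$ and for $r<D$. Therefore $|Q|\pi_j=\Omega(\Lambda^2)$, and
$$b_j:=\lceil2\ln N/\pi_j\rceil+\lceil\Lambda\rceil\le|Q|.$$

*Existence of the jumps.* For each node $x$ of a level-$j$ cell $Q$ that is not last in its chain, fix a set $U(x)\subseteq Q$ of $b_j$ nodes that contains $x$ and is connected by unit edges.

Given the terminal trials, the other trials are independent and are conditioned only to avoid $s$ and $t$. This conditioning does not decrease their probability of landing in $Q'$. At least $2\ln N/\pi_j$ nodes of $U(x)$ have a first trial that is not terminal. The probability that no shortcut joins $U(x)$ to $Q'$ is thus at most
$$(1-\pi_j)^{2\ln N/\pi_j}\le N^{-2}.$$
There are at most $N$ choices of $x$. With probability at least $1-1/N$, every $U(x)$ has a shortcut to the next cell of its chain.

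*The protocol.* Start at $x=u_i$. Activate $U(x)$, follow a shortcut from it into the next cell, and repeat from the node where that shortcut arrives. On entering $Q_{v_i,0}$, walk to $v_i$ along unit edges inside that cell.

This produces a path $P_i$ that stays inside its chain and uses only unit edges and shortcuts. Since $\ell\le\Lambda^{12}n^\delta$, the total number of activations is
$$O\big(K\max_jb_j+m\ell\big)\le n^\delta\Lambda^{O(1)}.\qquad∎$$
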